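# Blind Identification of Generic Polynomial Mixtures of Unknown Signals with a Gaussian Component

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper proves that a generic polynomial mixture of degree $d\ge3$ can be identified from its output distribution when the source distribution is unknown. The sources may be dependent and non-Gaussian. It is enough that they contain an independent, additive, nondegenerate Gaussian component, however weak. Within an explicit generic class of mixtures, the output distribution then determines the number of sources, the degree, and the mixture up to an affine change of the sources. This holds for any number of sensors, including one, and under Gaussian sensor noise of unknown covariance.

The proof only needs an entire source density of growth $\exp o(|u|^d)$, a bound that is sharp for odd $d$. Under a further condition satisfied by almost all mixtures, and for one sensor or $d\ge4$, the sensor noise may have any unknown law with an exponential moment, at the cost of an output offset. For injective noise-free mixtures in the class, nonlinear source separation reduces to linear separation.

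***Index Terms***: Polynomial Mappings, Blind Identification, Nonlinear Blind Source Separation, Underdetermined Mixtures, Oscillatory Integrals

## 1. INTRODUCTION

Sensors often record nonlinear combinations of signals that cannot be observed separately. If the nonlinearity can be learned from the recordings alone, the remaining processing can be left to linear methods. This requires some assumption on the signals, since a change of the nonlinearity can otherwise be absorbed into their distribution.

Ehsandoust, Rivet, Babaie-Zadeh and Jutten [1] proposed Gaussianity as that assumption. They showed that an invertible polynomial mapping which preserves Gaussianity is affine; see [2, 3] for earlier work on such transformations. Their compensation scheme needs Gaussian sources, as many sensors as sources, and a mixture with a polynomial inverse. The last requirement forces a constant Jacobian determinant, so it excludes almost all polynomial mixtures.

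This work treats generic mixtures, and shows that for them none of the three requirements is needed for identification. An arbitrary signal that picks up Gaussian noise before the nonlinearity will do.

*Application to Nonlinear Blind Source Separation (BSS):* The model is

$$\mathbf x=\mathbf f(\mathbf s)+\mathbf n,\tag{1}$$

where $\mathbf f:\mathbb R^N\to\mathbb R^M$ is polynomial and the sensor noise $\mathbf n$, possibly zero, is independent of the sources $\mathbf s$. Only the distribution of $\mathbf x$ at one instant is used.

Independence separates invertible linear mixtures with at most one Gaussian source [4], but not general nonlinear ones [5]. Positive results for a single distribution therefore restrict the model. They cover post-nonlinear mixtures of independent sources [6], piecewise affine mixtures of Gaussian-mixture sources under injectivity conditions [7], and analytic diffeomorphisms of independent sources with a known kinked density [8].

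For polynomial mixtures, affine identifiability with general sources is known when the matrix of monomial coefficients has full column rank [9]. This takes at least as many sensors as monomials. For Gaussian or rotation-invariant sources, [10] learns quadratic and low-rank mixtures with many sensors. With one sensor, uniqueness can fail even for Gaussian sources [11]. It is restored in [12] by evaluating the polynomial at several Gaussian inputs with prescribed correlations. Theorem 1 below allows a single sensor and a nonparametric unknown source law together, provided that both competing mixtures lie in an explicit generic class.

The characteristic function of a sensor output turns out to satisfy a linear differential equation. The equation depends on the source law, but the underlying differential system does not, and that system determines the polynomial. The system is the classical one of Brieskorn and Pham [13, 14]; related constructions are applied to Gaussian polynomials in [12]. The monodromy step in Lemma 2 follows an idea of Il'yashenko [15]. Lemma 3 is in the spirit of the Torelli theorems for singularities [16].

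Section 2 contains the theorems and their proofs. Section 3 derives a consistent estimator, and Section 4 tests the assumptions on examples. Open questions are collected in Section 5.

## 2. THEORETICAL BASIS

### 2.1. Statements

**Definition 1.** Let $f\in\mathbb C[u_1,\dots,u_N]$ have degree $d\ge3$ and leading homogeneous part $F$. It is *regular* if $\nabla F$ has no zero in $\mathbb C^N\setminus\{0\}$ and $f$ has $\mu=(d-1)^N$ distinct complex critical values $v_1,\dots,v_\mu$. It is *strongly regular* if, in addition, $v_2-v_1,\dots,v_\mu-v_1$ are linearly independent over $\mathbb Q$.

A polynomial mapping $\mathbf f:\mathbb R^N\to\mathbb R^M$ of degree $d$, with degree-$d$ part $\mathbf F$, is *(strongly) regular* if:

- **(R1)** $f_\alpha=\alpha^\top\mathbf f$ is (strongly) regular of degree $d$ for some $\alpha\in\mathbb R^M$;
- **(R2)** the Jacobian of $\mathbf F$ has rank $M$ at every nonzero complex zero of $\mathbf F$.

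For $M=1$, (R2) follows from (R1). For $M\ge N$, it says that $\mathbf F$ vanishes only at the origin.

**Definition 2.** A probability density $p$ on $\mathbb R^N$ is *$d$-admissible* if it extends to an entire function with $|p(u)|\le C_\varepsilon e^{\varepsilon|u|^d}$ for every $\varepsilon>0$.

Suppose $\mathbf s=\mathbf a+\mathbf w$, where $\mathbf a$ is any random vector and $\mathbf w\sim\mathcal N(0,K)$ is independent of it, with $K$ invertible. The density of $\mathbf s$ is then entire and bounded on $\mathbb R^N$, and

$$|p(x+iy)|\le p(x)\,e^{y^\top K^{-1}y/2}.\tag{2}$$

So it is $d$-admissible for every $d\ge3$.

**Theorem 1.** *Let $\mathbf f:\mathbb R^N\to\mathbb R^M$ and $\tilde{\mathbf f}:\mathbb R^{\tilde N}\to\mathbb R^M$ be regular, of degrees $d,\tilde d\ge3$. Let $\mathbf s$ have a $d$-admissible density and $\tilde{\mathbf s}$ a $\tilde d$-admissible one. Let $\mathbf n,\tilde{\mathbf n}$ be centered Gaussian vectors, independent of the respective sources, with possibly singular covariances $\Sigma,\tilde\Sigma$. If*

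$$\mathbf f(\mathbf s)+\mathbf n\quad\text{and}\quad\tilde{\mathbf f}(\tilde{\mathbf s})+\tilde{\mathbf n}\quad\text{have the same distribution},\tag{3}$$

*then $\tilde N=N$, $\tilde d=d$, $\tilde\Sigma=\Sigma$, and $\tilde{\mathbf f}=\mathbf f\circ A$ for an invertible real affine map $A$.*

The affine indeterminacy is unavoidable, because admissibility is invariant under invertible affine maps. The second theorem leaves the noise law unknown as well.

**Theorem 2.** *In Theorem 1, let both mappings be strongly regular, and let $M=1$ or $d\ge4$. Instead of centered Gaussian noises, allow any noises independent of the respective sources such that $\mathbb Ee^{\varepsilon|\mathbf n|}$ and $\mathbb Ee^{\varepsilon|\tilde{\mathbf n}|}$ are finite for some $\varepsilon>0$. Then (3) implies $\tilde N=N$, $\tilde d=d$ and $\tilde{\mathbf f}=\mathbf f\circ A+\boldsymbol\tau$, with $A$ real, affine and invertible, and $\boldsymbol\tau\in\mathbb R^M$.*

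**Lemma 1.** *Regular mappings of degree $d\ge3$ contain a nonempty Zariski-open set, and almost all mappings are strongly regular. In either version, if (R1) holds for one $\alpha$, it holds for almost all $\alpha$.*

*Proof.* Regularity of a polynomial is the nonvanishing of a resultant and a discriminant. It holds for $\sum_ia_i(u_i^d-du_i)$ when the $a_i>0$ increase fast enough. Condition (R2) is generic by Bertini's theorem.

The triples $(f,c,c')$ with $\deg f\le d$, $c\ne c'$ and $\nabla f(c)=\nabla f(c')=0$ form a vector bundle over the pairs $(c,c')$, hence an irreducible variety. Loops of regular polynomials therefore permute the critical points doubly transitively. They thus act irreducibly on $\{k\in\mathbb C^\mu:\sum k_j=0\}$.

The vectors in this space for which $\sum k_jv_j$ vanishes identically near a given $f$ form a proper invariant subspace, so only $k=0$ occurs. For each nonzero integer vector $k$ of sum zero, the product of $\sum k_jv_j$ over all orderings of the $v_j$ is then a nonzero rational function of $f$, without poles on the regular set. Strong regularity means that none of these countably many functions vanishes. Restricting all these conditions to the family $f_\alpha$ gives the last claim. ∎

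### 2.2. The differential system of a polynomial

Fix a regular complex polynomial $f$. The algebra $\mathbb C[u]/(\partial_1F,\dots,\partial_NF)$ is a complete intersection of dimension $\mu$. Choose a monomial basis $b_1,\dots,b_\mu$, with degrees $\delta_i$. As $d\ge3$, its elements of degree at most one are $1,u_1,\dots,u_N$. By induction on the degree, every polynomial $h$ can be written

$$h=\sum_{\delta_i\le\deg h}a_ib_i+\xi\cdot\nabla f,\qquad a_i\in\mathbb C,\quad\deg\xi\le\deg h-d+1.\tag{4}$$

Hence $f$ has exactly $\mu$ critical points $c_j$, all nondegenerate, with $f(c_j)=v_j$, and the matrix $(b_i(c_j))$ is invertible. If $h$ vanishes at every $c_j$, all the $a_i$ in (4) vanish. This has three consequences.

- **(P1)** The points $c_j$ lie in no affine hyperplane.
- **(P2)** If $\deg h\le d$ and both $h$ and $\nabla h$ vanish at every $c_j$, then $h=0$. Indeed, $h=\xi\cdot\nabla f$ with $\xi$ affine. Nondegeneracy gives $\xi(c_j)=0$, so $\xi=0$.
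- **(P3)** In a relation $\tilde f=f\circ A+\tau$ with $A$ affine and invertible, $(A,\tau)$ is unique. Indeed, the critical values determine $\tau$ and match the critical points, and (P1) applies. In particular, $(A,\tau)$ is real if $f$ and $\tilde f$ are.

Let $\mathcal B$ be the quotient of $\mathbb C[u,z]$ by the $\mathbb C[z]$-module of relations

$$\rho(\xi)=\xi\cdot\nabla f+z\operatorname{div}\xi=ze^{-f/z}\operatorname{div}(\xi e^{f/z}),\qquad\xi\in\mathbb C[u,z]^N.\tag{5}$$

The operator $T=f-z^2\partial_z$ acts on $\mathcal B$, because $T\rho(\xi)=\rho(T\xi-z\xi)$. Iterating (4) and (5) expresses the class of $h\in\mathbb C[u]$ as

$$[h]=\sum_ia_i(z)b_i,\qquad d\deg a_i+\delta_i\le\deg h.\tag{6}$$

*Behavior at $z=0$.* Near $c_j$, choose Morse coordinates $w$ with $f=v_j-\frac12\sum w_i^2$. Write $h\,du=\gamma_ja(w)\,dw$, where $\gamma_j=\det(\partial u/\partial w)(0)$. Define the formal stationary phase series

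$$\ell_j(h)=\sum_{k\ge0}\frac{(z/2)^k}{k!}\,\Delta^ka(0)=h(c_j)+O(z),$$

and extend it $\mathbb C[z]$-linearly. This is the formal expectation of $a(w)$ for $w\sim\mathcal N(0,zI)$.

The form $\rho(\xi)\,du$ equals $df\wedge\omega+z\,d\omega$ for an $(N-1)$-form $\omega$. Its coefficient in the coordinates $w$ is therefore $z\operatorname{div}\eta-w\cdot\eta$ for some vector field $\eta$. Gaussian integration by parts shows that $\ell_j$ kills it, and also gives

$$\ell_j(Tm)=\Big(v_j-\frac N2z-z^2\partial_z\Big)\ell_j(m).\tag{7}$$

The matrix $(\ell_j(b_i))$ is invertible over $\mathbb C[[z]]$. So the $b_i$ are a basis of $\mathcal B$, and the $\ell_j$ are coordinates on $\mathbb C[[z]]\otimes\mathcal B$.

*Behavior at $z=\infty$.* Put $\omega_i=(N+\delta_i)/d$. By Euler's identity, $fb_i$ differs from $d^{-1}b_i\,u\cdot\nabla f$ by a polynomial of degree at most $\delta_i+d-1$. Hence (5) and (6) give

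$$Tb_i=-z\omega_ib_i+\sum_kt_{ki}(z)b_k,\qquad\deg t_{ki}\le\omega_i-\omega_k+1-1/d.$$

Call $m$ *horizontal* if $Tm=0$. This linear differential equation has no singularity in $\mathbb C^*$. In the basis $z^{-\omega_i}b_i$ it reads

$$y'=O(|z|^{-1-1/d})\,y.\tag{8}$$

By Gronwall's inequality, a fundamental matrix of (8) and its inverse are bounded for $|z|\ge1$ and bounded $\arg z$.

Let $\mathcal K$ be the field of meromorphic functions of $z\in\mathbb C$. Put $\mathcal V_f=\mathcal K\otimes_{\mathbb C[z]}\mathcal B$, with $T$ extended by the Leibniz rule. Laurent expansion at $0$ extends each $\ell_j$ to $\mathcal V_f$.

### 2.3. The system determines the polynomial

We use the following classical theorem [17, §3.2]. For a small Morse perturbation, with distinct critical values, of an isolated hypersurface singularity, the monodromy group acts transitively on the vanishing cycles up to sign. It applies to $f$, because $\varepsilon^df(u/\varepsilon)$ is such a perturbation of $F$.

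**Lemma 2.** *The only $T$-stable subspaces of $\mathcal V_f$ are $0$ and $\mathcal V_f$.*

*Proof.* Suppose $\mathcal W$ is stable, nonzero and proper.

First, $\mathcal W$ is spanned by classes of polynomials in $u$. Near a general point it is spanned by horizontal sections. Their exterior product is horizontal and proportional to a single-valued vector, so a turn around $0$ multiplies it by a constant. After multiplication by a complex power of $z$ it is single-valued, and by (8) it grows polynomially at infinity.

The ratios of the Plücker coordinates of $\mathcal W$ are therefore meromorphic on the sphere, hence rational. So $\mathcal W$ is spanned by elements of $\mathcal B$. Every polynomial is a divergence, and $z[\operatorname{div}\xi]=-[\xi\cdot\nabla f]$. Thus every element of $\mathcal B$ is $[h]$ for some $h\in\mathbb C[u]$.

Second, some $\ell_j$ vanishes on $\mathcal W$. By (7), $\mathbb C((z))\otimes\mathcal B$ is a direct sum of rank-one differential modules. They are pairwise nonisomorphic, since $z^2X'=(v_k-v_j)X$ has no nonzero Laurent series solution for $k\ne j$. Every stable subspace is thus a sum of coordinate axes, and $\mathbb C((z))\otimes\mathcal W$ misses one of them.

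Now let $[h]\in\mathcal W$. For $t=v_j-r^2/2$ with small $r>0$, the cycle vanishing at $c_j$ is the real sphere of radius $r$ in the Morse coordinates. The integral of $h\,du/df$ over it is

$$I_j(t)=\pm\gamma_j\,r^{N-2}\int_{S^{N-1}}a(r\theta)\,d\theta.$$

The spherical integral is even in $r$, and its coefficient of $r^{2k}$ is a nonzero multiple of $\Delta^ka(0)$. So $I_j\equiv0$ if and only if $\ell_j(h)=0$.

By transitivity, every $I_k$ is, up to sign, an analytic continuation of $I_j$. All the $\ell_k(h)$ therefore vanish, and $[h]=0$. Hence $\mathcal W=0$, a contradiction. ∎

**Lemma 3.** *Let $f,\tilde f$ be regular and $\nu\in\mathbb C$. Suppose a $\mathcal K$-linear bijection $X:\mathcal V_f\to\mathcal V_{\tilde f}$ satisfies $\tilde TX=X(T+\nu/z)$. Then $\nu=0$, $\tilde N=N$, $\tilde d=d$, and $\tilde f=f\circ A$ for an invertible affine map $A$.*

*Proof.* Put $r=(N-\tilde N)/2$. By (7), the entries of $X$ in the coordinates $\ell_j,\tilde\ell_k$ satisfy

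$$z^2X_{kj}'=(\tilde v_k-v_j-\nu/z+rz)X_{kj}.$$

A nonzero Laurent series solution requires $\nu=0$, $\tilde v_k=v_j$ and $r\in\mathbb Z$, and it is then a multiple of $z^r$. After renumbering, $\tilde v_j=v_j$ and $Y=z^{-r}X$ satisfies

$$\tilde\ell_j(Ym)=\kappa_j\ell_j(m),\qquad\kappa_j\in\mathbb C^*.\tag{9}$$

Write $Yb_i=\sum_kY_{ki}\tilde b_k$. By (9), the $Y_{ki}$ have no pole at $0$. Since $X$ preserves horizontal sections, its matrix is $\tilde\Phi C\Phi^{-1}$, with $\Phi,\tilde\Phi$ fundamental matrices and $C$ constant. So the $Y_{ki}$ are entire. By (8),

$$Y_{ki}=O\big(|z|^{\theta_i-\tilde\theta_k}\big)\ \text{ as }z\to\infty,\qquad\theta_i=\frac{N+\delta_i}{d}-\frac N2.\tag{10}$$

Liouville's theorem gives $Y_{ki}=0$ whenever $\tilde\theta_k>\theta_i$. The same argument applies to $Y^{-1}$, so the multisets $\{\theta_i\}$ and $\{\tilde\theta_k\}$ coincide. The second smallest value of $\theta_i$ has multiplicity $N$ and exceeds the smallest by $1/d$. Hence $\tilde N=N$ and $\tilde d=d$.

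As $1/d<1$, (10) now gives $Y1=\kappa$ and $Yu_i=\kappa A_i(u)$. Here $\kappa\neq0$ is a constant, and the $A_i$ are affine functions with constant coefficients. Setting $z=0$ in (9) yields $\kappa_j=\kappa$, and then $A(\tilde c_j)=c_j$ for all $j$.

By (P1), $A$ is invertible. The polynomial $\tilde f-f\circ A$ vanishes with its gradient at every $\tilde c_j$, so it is zero by (P2). ∎

### 2.4. The output distribution determines the system

Below, $C$ denotes positive constants that may change from line to line.

**Lemma 4.** *Let $f$ be real, of degree $d\ge3$, with $\nabla F\ne0$ off the origin. There is a cone $\Gamma\subset\mathbb C^N$ of real dimension $N$, depending only on $F$, on which $\operatorname{Im}F\ge|u|^d/C$. For every $d$-admissible $p$ and every $\lambda>0$,*

$$\int_{\mathbb R^N}p\,e^{i\lambda f}du=\int_\Gamma p\,e^{i\lambda f}du.\tag{11}$$

*Proof.* For real $x$, put $V(x)=\nabla F(x)/|x|^{d-2}$, with $V(0)=0$. This field is Lipschitz and positively homogeneous of degree one. For small $\eta_0>0$ and $0\le\eta\le\eta_0$,

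$$\operatorname{Im}F(x+i\eta V)=\eta\,V\cdot\nabla F+O(\eta^3|x|^d)\ge\eta|x|^d/C.$$

The lower terms of $f$ contribute $O(\eta|x|^{d-1})$ to the imaginary part, so $f$ obeys such a bound for large $|x|$. Take $\Gamma=\{x+i\eta_0V(x)\}$.

Let $g_t$ be the $\mathcal N(0,tI)$ density and $p_t=p*g_t$, for $0<t\le1$. Apply Stokes' theorem to $p_te^{i\lambda f}du$ on the chain $|x|\le R$, $0\le\eta\le\eta_0$. By (2), for fixed $t,\lambda$ and large $R$, the lateral boundary contributes at most

$$CR\int_0^{\eta_0}e^{-\eta R^d/C}d\eta\int_{|x|=R}p_t\ \le\ CR^{1-d}\int_{|x|=R}p_t.$$

This tends to zero along a sequence of radii. So (11) holds for $p_t$.

To let $t\to0$, fix $u=a+ib$ and put $r=1+|b|$. In $p_t(u)=\int p(x)g_t(u-x)\,dx$, move $x$ to $x+i\chi(|x-a|/r)\,b$. Here $\chi$ is smooth, $0\le\chi\le1$, $\chi=1$ on $[0,2]$ and $\chi=0$ on $[3,\infty)$. This deformation has compact support and bounded Jacobian. On the new contour the kernel has modulus at most $(2\pi t)^{-N/2}e^{-3|x-a|^2/8t}$. Splitting the integral at $|x-a|=3r$ gives

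$$|p_t(u)|\le C\sup_{|u'-a|\le4r}|p(u')|+C,$$

with $C$ independent of $t$ and $u$. The $p_t$ are thus $d$-admissible uniformly in $t$. They converge to $p$ in $L^1(\mathbb R^N)$, hence locally uniformly on $\mathbb C^N$ by Montel's theorem. Dominated convergence on $\Gamma$ proves (11). ∎

Let $\mathcal E$ be the field of meromorphic functions on the universal cover of $\mathbb C^*$. A *solution* of $\mathcal V_f$ is a $\mathcal K$-linear map $\Lambda$ into a differential extension field of $\mathcal K$ such that $\Lambda T=-z^2\partial_z\Lambda$.

**Lemma 5.** *Let $f$ be real and regular, and let $\mathbf s$ have a $d$-admissible density $p$. Regard $\varphi=\mathbb Ee^{i\lambda f(\mathbf s)}$, for $\lambda>0$, as a function of $z=1/(i\lambda)$. Then $\Lambda[h]=\int_\Gamma he^{f/z}du$ defines an injective solution $\Lambda:\mathcal V_f\to\mathcal E$, and $\varphi=\Lambda[p]$ for a nonzero element $[p]\in\mathcal V_f$. The image of $\Lambda$ is the $\mathcal K$-span of $\varphi$ and its derivatives.*

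*Proof.* The integrals are holomorphic near the ray $\lambda>0$ and kill (5) by Stokes' theorem. Differentiation gives $\Lambda T=-z^2\partial_z\Lambda$. This linear equation continues the $\Lambda b_i$ to the universal cover. Extend $\Lambda$ by $\mathcal K$-linearity.

We next bound the classes of monomials. A monomial of large degree $k$ is $u^\beta u^\gamma$ with $|\gamma|=1+\max\delta_i$. Then $u^\gamma=\xi_\gamma\cdot\nabla F$ for one of finitely many homogeneous fields $\xi_\gamma$, and

$$[u^\beta u^\gamma]=-[u^\beta\xi_\gamma\cdot\nabla(f-F)]-z[\operatorname{div}(u^\beta\xi_\gamma)].$$

Fix a disc in the $z$-plane. Let $m_k$ be the largest norm, on that disc, of the coordinate vector of a monomial of degree at most $k$. The identity gives $m_k\le C(m_{k-1}+k\,m_{k-d})$, hence $m_k\le C^{k+1}k^{k/d}$ by induction.

By Cauchy's estimates, the Taylor coefficients of $p$ satisfy $|p_\beta|\le C_\varepsilon(\varepsilon/k)^{k/d}$ for every $\varepsilon>0$, where $k=|\beta|\ge1$. So $[p]=\sum p_\beta[u^\beta]$ converges locally uniformly and has entire coordinates.

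The same estimates give $\sum|p_\beta u^\beta|\le C_\varepsilon e^{\varepsilon|u|^d}$ for every $\varepsilon>0$. We may therefore integrate term by term on $\Gamma$, and (11) gives $\varphi=\Lambda[p]$.

Since $\varphi\to1$ as $\lambda\to0$, both $\Lambda$ and $[p]$ are nonzero. Apply Lemma 2 to the kernel of $\Lambda$ and to the span of the $T^k[p]$. ∎

### 2.5. Several sensors

**Lemma 6.** *Let $\mathbf f,\tilde{\mathbf f}$ be regular, with the same $N,M,d$. Suppose $\tilde f_\alpha=f_\alpha\circ A_\alpha+\tau_\alpha$ for almost all real $\alpha$, with $A_\alpha$ affine and invertible. If the $\tau_\alpha$ vanish, or if $d\ge4$, then $A_\alpha$ is almost everywhere constant.*

*Proof.* By (P3), $A_\alpha$ is unchanged when $\alpha$ is rescaled, so we may assume $M\ge2$. The complex triples $(\alpha,A,\tau)$ satisfying the relation, with $f_\alpha$ regular of degree $d$, form a constructible set. By (P3) it projects injectively to $\alpha$, with Zariski-dense image. Hence $A_\alpha u=Bu+t$ and $\tau_\alpha$ are rational in $\alpha$. The functions $B$ and $t$ are homogeneous of degree zero, so it suffices to show that they have no poles.

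Let $\pi(\alpha)$ be an irreducible polynomial, and let $R$ be the ring of rational functions with no pole along $\pi=0$. We claim that no $y\in R^N\setminus\pi R^N$ satisfies

$$F_\alpha(y)\in\pi^2R,\qquad\nabla F_\alpha(y)\in\pi R^N.\tag{12}$$

Indeed, differentiating the first relation in $\alpha_m$ and using the second gives $F_m(y)\in\pi R$ for every entry $F_m$ of $\mathbf F$. At a general point $\alpha\ne0$ of $\pi=0$, the vector $y$ is then a nonzero zero of $\mathbf F$ with $\alpha^\top D\mathbf F(y)=0$. This contradicts (R2).

Suppose $B$ or $B^{-1}$ has a pole along $\pi=0$. After exchanging the mappings if necessary, $B$ has a pole of order $a\ge1$ and $B^{-1}$ has pole order at most $a$. Choose a column $y=\pi^aBe_k\notin\pi R^N$. Then

$$F_\alpha(y)=\pi^{ad}\tilde F_\alpha(e_k),\qquad\nabla F_\alpha(y)=\pi^{a(d-1)}B^{-\top}\nabla\tilde F_\alpha(e_k),$$

which gives (12). So $B$ is constant.

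Suppose next that $t=y/\pi^a$, with $a\ge1$ and $y\in R^N\setminus\pi R^N$. The assumed relation shows that all derivatives of $f_\alpha$ of positive order, evaluated at $t$, lie in $R$. Multiplying $\nabla f_\alpha(t)$ by $\pi^{a(d-1)}$ gives the second relation in (12).

For the first, let $h\in R[u]$ have degree $e\ge3$ and leading part $H$, with $h(t)$ and $\nabla h(t)$ free of poles. The polynomial $u\cdot\nabla h-(e-1)h$ equals $H$ plus terms of degree at most $e-2$. Its value at $t$ lies in $\pi^{-a}R$. Multiplying by $\pi^{ae}$ gives $H(y)\in\pi^{2a}R$.

If $\tau_\alpha=0$, take $h=f_\alpha$. If $d\ge4$, take $h=\partial_if_\alpha$ for each $i$ and use Euler's identity. In both cases (12) follows, so $t$ has no pole. ∎

*Proof of Theorem 1.* By Lemma 1, $f_\alpha$ and $\tilde f_\alpha$ are regular, of degrees $d$ and $\tilde d$, for almost all $\alpha$. By (3), the characteristic functions of $f_\alpha(\mathbf s)$ and $\tilde f_\alpha(\tilde{\mathbf s})$ satisfy

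$$\tilde\varphi=e^{\nu/(2z^2)}\varphi,\qquad\nu=\alpha^\top(\Sigma-\tilde\Sigma)\alpha.$$

By Lemma 5, the injective maps $\tilde\Lambda$ and $e^{\nu/(2z^2)}\Lambda$ have the same image. So $X=\tilde\Lambda^{-1}e^{\nu/(2z^2)}\Lambda$ is a bijection, and it satisfies $\tilde TX=X(T+\nu/z)$.

Lemma 3 gives $\nu=0$, $\tilde N=N$, $\tilde d=d$ and $\tilde f_\alpha=f_\alpha\circ A_\alpha$. Since this holds for almost all $\alpha$, we have $\tilde\Sigma=\Sigma$. The map $A_\alpha$ is real by (P3) and constant by Lemma 6. ∎

### 2.6. Sensor noise of unknown law

A star will denote continuation once around $z=0$. The characteristic function of a light-tailed noise is single-valued near $\lambda=0$, whereas the signal behaves as follows.

**Lemma 7.** *In Lemma 5, the solutions $\Lambda$ and $\Lambda^*$ are linearly independent over $\mathbb C$.*

*Proof.* Put $\lambda=\sigma^{-d}$ and $\zeta=e^{2\pi i/d}$, so that the star replaces $\sigma$ by $\zeta\sigma$. As $\Gamma$ is a cone, for $h$ homogeneous of degree $k$,

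$$\Lambda[h]=\sigma^{N+k}\int_\Gamma h(u)\,e^{i\sigma^{-d}f(\sigma u)}du.$$

The integral is entire in $1/\sigma$. If $\Lambda^*=\kappa\Lambda$, letting $\sigma\to\infty$ gives $(\zeta^{N+k}-\kappa)\int_\Gamma he^{iF}du=0$.

Let $q$ be a probability density that is entire of exponential type, such as a product of Fejér kernels. The function $J(\sigma)=\int_\Gamma q(\sigma u)e^{iF}du$ is entire, of order at most $d/(d-1)<2$. Expanding $q$ shows that $J(\zeta\sigma)=\kappa\zeta^{-N}J(\sigma)$. For real $\sigma\to\pm\infty$, Lemma 4 applied to $F$ gives

$$|\sigma|^NJ(\sigma)=\int_{\mathbb R^N}q\,e^{iF/\sigma^d}du\to1.$$

So $J\not\equiv0$, and $J\to0$ along all the rays $\pm\zeta^m\mathbb R_+$. These rays cut the plane into sectors of angle at most $\pi/2$. By the Phragmén–Lindelöf principle, $J$ is bounded. Hence $J\equiv0$, a contradiction. ∎

*Proof of Theorem 2.* Fix $\alpha$ such that $f=f_\alpha$ and $\tilde f=\tilde f_\alpha$ are strongly regular, of degrees $d$ and $\tilde d$. Put $\psi=\tilde\varphi/\varphi\in\mathcal E$. For small $\lambda>0$, (3) identifies $\psi$ with a ratio of noise characteristic functions, which is holomorphic near $\lambda=0$. Thus $\psi$ is single-valued, and

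$$\psi=\tilde\varphi/\varphi=\tilde\varphi^*/\varphi^*.\tag{13}$$

Let $E\subset\mathcal E$ be generated over $\mathcal K$ by the values of all $\mathcal E$-valued solutions of $\mathcal V_f$ and $\mathcal V_{\tilde f}$. This is their Picard–Vessiot field. Let $G\subset\mathbb C$ be the additive group generated by all their critical values, and put

$$S=\bigoplus_{v\in G}\mathbb C((z^{1/2}))\,e^{v/z}.$$

This is a Laurent polynomial ring over a field, so it has unique factorization. Its fraction field has constants $\mathbb C$ [18, §3.2]. By (7), the maps $L_j=e^{v_j/z}z^{N/2}\ell_j$ form a basis of solutions of $\mathcal V_f$ in that field, and likewise the $\tilde L_k$ for $\tilde f$.

We use two facts from [18, Ch. 1]. A Picard–Vessiot field is unique up to differential isomorphism over the base field, and the fixed field of its differential automorphism group is the base field. By the first, there is a differential $\mathcal K$-embedding $\iota:E\to\operatorname{Frac}S$. For every such embedding,

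$$\iota\varphi=\sum_ja_jL_j[p],\qquad\iota\varphi^*=\sum_ja_j^*L_j[p].$$

The constant vectors $(a_j)$ and $(a_j^*)$ are independent by Lemma 7. Each $L_j[p]$ is nonzero, by Lemma 2 applied to the kernel of $\ell_j$.

After division by $e^{v_1/z}$, these two sums are linearly independent affine functions of the monomials $e^{(v_j-v_1)/z}$, $j\ge2$. By strong regularity, these monomials define a surjective homomorphism from the torus $\operatorname{Spec}S$ onto a torus of dimension $\mu-1$. The common zero set of the two sums is therefore empty or of codimension two. So $\iota\varphi$ and $\iota\varphi^*$ are coprime in $S$. The same holds for $\iota\tilde\varphi$ and $\iota\tilde\varphi^*$.

By (13), $\iota\psi$ is a unit of $S$. That is, $\iota\psi=e^{\tau/z}w$ with $\tau\in G$ and $0\neq w\in\mathbb C((z^{1/2}))$. Comparing one exponential term in $\iota\tilde\varphi=\iota\psi\cdot\iota\varphi$ shows that $\iota\psi$ is a constant multiple of some $\tilde L_k[\tilde p]/L_j[p]$.

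Consequently $\iota(\psi'/\psi)$ takes finitely many values as $\iota$ varies. So $\psi'/\psi$ has a finite orbit under the automorphism group of $E$, and is algebraic over $\mathcal K$. It is also single-valued. Its algebraic equation bounds it by a power of $1/|z|$ near $0$, so it belongs to $\mathcal K$. Hence

$$\psi'/\psi=\iota(\psi'/\psi)=-\tau/z^2+O(1/z).$$

As $\psi$ is single-valued, this gives $\psi e^{-\tau/z}\in\mathcal K$.

By Lemma 5, $\tilde\Lambda$ has the same image as $e^{\tau/z}\Lambda$, which is an injective solution of $\mathcal V_{f+\tau}$. Lemma 3 gives $\tilde N=N$, $\tilde d=d$ and $\tilde f_\alpha=f_\alpha\circ A_\alpha+\tau_\alpha$, with real data by (P3). This settles $M=1$. For $d\ge4$, Lemma 6 makes $A_\alpha=A$ constant, so $\tilde{\mathbf f}-\mathbf f\circ A$ is constant. ∎

**Corollary 1.** *Suppose $\mathbf x(t)=\mathbf f(\mathbf s(t))=\tilde{\mathbf f}(\mathbf y(t))$ for all $t$, with both mappings regular and $\mathbf f$ injective. Suppose that, at some instant, $\mathbf s(t)$ and $\mathbf y(t)$ have admissible densities for the respective degrees. Then $\mathbf y(t)=A^{-1}\mathbf s(t)$ for all $t$, with a single affine map $A$. If at that instant both vectors have independent entries and at most one source is Gaussian, the sources are recovered up to order, scale and shift.*

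*Proof.* Theorem 1 gives $\mathbf f(\mathbf s(t))=\mathbf f(A\mathbf y(t))$, and $\mathbf f$ is injective. The last claim is the linear separability theorem [4]. ∎

## 3. PROPOSED ALGORITHM

Theorem 1 suggests fitting the mixture together with a flexible source law. Consider the model

$$\mathbf x=\mathbf g(\mathbf a+\mathbf w)+\mathbf n,\qquad\mathbf w\sim\mathcal N(0,I),\quad\mathbf n\sim\mathcal N(0,\Sigma),$$

with $\mathbf a,\mathbf w,\mathbf n$ independent. Fixing the covariance of $\mathbf w$ only uses up part of the affine indeterminacy.

Let $\Theta$ be the set of parameters $\theta=(\mathbf g,P,\Sigma)$, where:

- $\mathbf g$ lies in a compact set of regular mappings with fixed $N$ and $d$;
- $P$, the law of $\mathbf a$, is any law on a fixed closed ball;
- $\Sigma$ lies in a compact set of covariance matrices.

Write $\varphi_\theta$ for the characteristic function of the model output. Given $n$ samples, the cost function is

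$$\mathcal J_n(\theta)=\int_{\mathbb R^M}\Big|\frac1n\sum_{t=1}^ne^{i\omega^\top\mathbf x(t)}-\varphi_\theta(\omega)\Big|^2e^{-|\omega|^2}d\omega.\tag{14}$$

Choose $\hat\theta_n$ with cost within $1/n$ of the minimum. Finitely supported laws are weakly dense, so the fitted sources can be taken to be finite Gaussian mixtures.

**Proposition 1.** *Let $\mathbf x(t)$ be stationary and ergodic, with marginal law given by $\theta_0=(\mathbf f,P_0,\Sigma_0)\in\Theta$. Almost surely, every limit point of the estimated mappings $\hat{\mathbf g}_n$ has the form $\mathbf f\circ A$, with $A$ affine and invertible.*

*Proof.* The ergodic theorem, Fubini's theorem and dominated convergence give $\mathcal J_n(\theta_0)\to0$ almost surely. Hence $\varphi_{\hat\theta_n}\to\varphi_{\theta_0}$ in the weighted $L^2$ norm of (14). With the weak topology on laws, $\Theta$ is compact and $\theta\mapsto\varphi_\theta$ is continuous. Every limit point of $\hat\theta_n$ therefore has the true output law, and Theorem 1 applies. ∎

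## 4. ANALYTICAL EXAMPLES

*Regular mixtures.* For one sensor and two sources, take

$$f(u)=u_1^3+u_1u_2^2-u_2.\tag{15}$$

Its leading form has three distinct linear factors. Its critical points satisfy $12u_1^4=-1$ and $u_2=1/(2u_1)$, and have the four distinct values $-1/(3u_1)$. So $f$ is regular, although it has no real critical point.

A square post-nonlinear mixture is also regular if its matrix is invertible and every sensor response is a polynomial of degree $d$ with $d-1$ distinct critical values.

*The growth condition is sharp.* Let $d$ be odd and $M=N$. The Jacobian of $u(1+|u|^2)^{(d-1)/2}$ is at least $(1+|u|^2)^{(d-1)/2}I$. All mappings of degree $d$ with nearby coefficients are therefore strongly monotone, hence diffeomorphisms. By Lemma 1 and a dimension count, two of them, $\mathbf f$ and $\tilde{\mathbf f}$, are regular and not affinely equivalent.

Let $q$ be an entire density of small exponential type. The source densities $q(\mathbf f)\det D\mathbf f$ and $q(\tilde{\mathbf f})\det D\tilde{\mathbf f}$ both give the output density $q$. For any prescribed $\varepsilon>0$, they are bounded by $Ce^{\varepsilon|u|^d}$ once the type of $q$ is small enough. So "every $\varepsilon$" in Definition 2 cannot be replaced by any fixed $\varepsilon$.

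*Condition (R1) cannot be dropped.* For standard Gaussian sources, the cubics $u_1^3+u_1u_2^2=r^3\cos\phi$ and $u_1^3-3u_1u_2^2=r^3\cos3\phi$ have the same law; see [11, 12]. Their real zero sets are one line and three lines, so no real affine map relates them.

*Condition (R2) cannot be dropped.* Put $w=u_1+iu_2$ and consider the bijections $\mathbf f_\pm(w)=(|w|^2\pm i)w$ of the plane. Their first entries are (15) and its reflection, so (R1) holds. They differ by a radius-dependent rotation, as in [5], and so have the same law for standard Gaussian sources. If $\mathbf f_-=\mathbf f_+\circ A$, the cubic terms and the unique zeros force $A$ to be the identity, which is impossible.

*The noise needs a tail condition.* For independent Gaussian $\mathbf s$ and $\tilde{\mathbf s}$, either term of $\mathbf f(\mathbf s)+\tilde{\mathbf f}(\tilde{\mathbf s})$ can be regarded as the noise. So Theorem 2 fails if the noises are only required to have moments of all orders.

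## 5. DISCUSSION AND FUTURE WORKS

Within the regular class, a Gaussian component in the sources suffices for blind identification of a polynomial mixture, with any number of sensors. When the mixture is also injective and noise-free, inverting it leaves a linear BSS problem. For noninjective mixtures, the theorems identify the mapping and make no claim about the source law. Mixtures with a polynomial inverse are not regular, so the result complements the scheme of [1] and does not contain it.

Quadratic mixtures are not covered, and neither is Theorem 2 for cubic mixtures with several sensors. The proof relies on analytic continuation and gives no rate for Proposition 1, so accurate estimation may need very many samples. The cost (14) is also nonconvex in general. Finding the optimal rate as a function of the strength of the Gaussian component, and an efficient algorithm that attains it, remain open problems.

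## REFERENCES

[1] B. Ehsandoust, B. Rivet, M. Babaie-Zadeh, and C. Jutten, "Blind compensation of polynomial mixtures of Gaussian signals with application in nonlinear blind source separation," *Proc. ICASSP*, 2017.

[2] Yu. V. Linnik and V. L. Eidlin, "A remark on analytic transformations of normal vectors," *Theory Probab. Appl.*, vol. 13, pp. 707–710, 1968.

[3] V. L. Eidlin, "On some classes of transformations preserving the Gaussian measure," *Theory Probab. Appl.*, vol. 17, pp. 463–471, 1973.

[4] P. Comon, "Independent component analysis, a new concept?," *Signal Processing*, vol. 36, 1994.

[5] A. Hyvärinen and P. Pajunen, "Nonlinear independent component analysis: Existence and uniqueness results," *Neural Networks*, vol. 12, 1999.

[6] A. Taleb and C. Jutten, "Source separation in post-nonlinear mixtures," *IEEE Trans. Signal Process.*, vol. 47, 1999.

[7] B. Kivva, G. Rajendran, P. Ravikumar, and B. Aragam, "Identifiability of deep generative models without auxiliary information," *Proc. NeurIPS*, 2022.

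[8] I. Manring and K. Huang, "Kinks vs. smoothness: Identifiability of real analytic nICA for Laplace-like sources," arXiv:2609.21926, 2026.

[9] K. Ahuja, D. Mahajan, Y. Wang, and Y. Bengio, "Interventional causal representation learning," *Proc. ICML*, 2023.

[10] S. Chen, J. Li, Y. Li, and A. R. Zhang, "Learning polynomial transformations," arXiv:2204.04209, 2022.

[11] F. A. Grünbaum, "Cubic forms in Gaussian variables," *Illinois J. Math.*, vol. 19, 1975.

[12] O. J. Assaad, "Correlated Gaussian moments determine polynomials up to orthogonal equivalence," arXiv:2608.14475, 2026.

[13] E. Brieskorn, "Die Monodromie der isolierten Singularitäten von Hyperflächen," *Manuscripta Math.*, vol. 2, 1970.

[14] F. Pham, "Vanishing homologies and the $n$ variable saddlepoint method," *Proc. Sympos. Pure Math.*, vol. 40, part 2, 1983.

[15] Yu. S. Il'yashenko, "The origin of limit cycles under perturbation of the equation $dw/dz=-R_z/R_w$, where $R(z,w)$ is a polynomial," *Math. USSR-Sbornik*, vol. 7, 1969.

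[16] C. Hertling, *Frobenius Manifolds and Moduli Spaces for Singularities*, Cambridge University Press, 2002.

[17] V. I. Arnold, S. M. Gusein-Zade, and A. N. Varchenko, *Singularities of Differentiable Maps*, vol. II, Birkhäuser, 1988.

[18] M. van der Put and M. F. Singer, *Galois Theory of Linear Differential Equations*, Springer, 2003.
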